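# Gibbs sampling with non-separable linear constraints converges as fast as coordinate descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized coordinate descent (CD) handles linear coupling constraints by moving a few variables at a time along feasible directions. Replacing each minimization by a conditional draw gives a Gibbs sampler. We prove that this sampler decreases relative entropy at the worst-case rates of CD in three convex settings: (i) smooth, on any communication graph; (ii) smooth plus separable nonsmooth; and (iii) separable over the integers. For separable potentials we determine the exact worst-case contraction factor, for every constraint matrix and every state-independent random choice of blocks. One consequence is polynomial-time sampling and approximate counting for $N$-fold integer programs, including long three-way contingency tables with margins written in binary. The main tool is a submodularity property of entropy along Schrödinger couplings.

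## 1 INTRODUCTION

Coordinate descent and Gibbs sampling both select a block of variables and hold the others fixed. The first minimizes a function $F$ over the block, and the second resamples the block from the density $e^{-F}$. Since Nesterov's analysis [25], the theory of randomized CD has been extended to problems of the form

$$\min_x\ F(x):=f(x)+h(x)\quad\text{s.t.}\quad Ax=0. \tag{1}$$

Here $f$ is smooth and convex, $h$ is convex and coordinatewise separable, and $A\in\mathbb R^{m\times n}$. Necoara and Patrascu [23] update $m+1$ random coordinates and obtain a bound exponential in $m$. Reddi, Hefny, Downey, Dubey and Sra [26] update two of $b$ groups of variables at a time. They avoid the exponential dependence when $h\equiv0$, and also for a sum constraint on a clique, where their rate is $O(b^2/k)$. These bounds do not deteriorate when $h$ is steep or its domain is thin.

We ask whether the same is true for sampling from

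$$\pi(dx)\ \propto\ e^{-f(x)-h(x)}\,dx\quad\text{on}\quad\{Ax=0\}. \tag{2}$$

This class contains posteriors on the simplex, generalized Lasso posteriors and uniform distributions on polytopes. Its integer version is the basic sampling problem of algebraic statistics [13]. Without constraints, the answer is known.

**Theorem 1** (Ascolani, Lavenant and Zanella [2]). *Let $A=0$ and let $h$ be finite. Suppose $f$ is $\mu$-strongly convex and $L$-smooth in each coordinate. Then resampling a uniformly chosen coordinate multiplies the relative entropy to $\pi$ by at most $1-\mu/(nL)$.*

Their proof uses a triangular transport map, which splits both energy and entropy along the coordinate axes. Under coupling constraints the update directions are linearly dependent. The analysis of CD copes with this by splitting $x^*-x$ into sparse feasible moves whose signs agree. For sampling, such a splitting must be chosen at every $x$, and it must also divide the change in entropy among the moves. We show that this can always be done.

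**Contributions.**

- We express the contraction of the sampler through one number $\theta$, the least probability that the chosen block contains a given circuit of $A$. For $f\equiv0$ the factor is $1-\theta$, and this is optimal for every $A$ and every distribution of blocks.
- For composite $F$ we obtain the factor $1-\theta\mu/L$, and an $O(1/(\theta k))$ rate without strong convexity.
- The result for $f\equiv0$ holds on the integer lattice, with the Graver basis in place of the circuits. It gives a fully polynomial randomized approximation scheme (FPRAS) for counting the solutions of $N$-fold integer programs.
- For $h\equiv0$ we obtain a rate governed by the Laplacian of the communication graph, with no explicit dependence on $m$.

| Paper | Task | Constraints | Nonsmooth $h$ | Coupled $f$ | Integer |
|---|---|---|---|---|---|
| [23] | optimization | general | yes | yes | no |
| [26] | optimization | general if $h\equiv0$, else sum | yes | yes | no |
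| [2] | sampling | none | yes | yes | no |
| [14] | sampling | one sum | boxes | no | yes |
| This paper | sampling | general | yes | yes (real case) | yes |

*Table 1: Scope of the most closely related convergence bounds.*

**Additional related work.** Sharp mixing results are known for a single sum constraint with identical factors, for instance on the simplex [29] and for interfaces on a path [6]. Such symmetric targets can mix faster than the worst case. Entropy contraction for strongly log-concave measures on sets of fixed size is proved in [11].

Caputo, Münch and Salez [7] and Caputo and Salez [8] derive entropy inequalities from contractive couplings, with sharp results in [8] for Gaussians and the sphere. Combined with a monotone coupling, their criterion should also cover one sum constraint with $f\equiv0$. We do not know such a coupling for general $A$. For integer fibers, Stanley and Windisch [30] bound the spectral gap of heat-bath walks in fixed dimension under additional conditions on the moves.

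Convexity of entropy along Schrödinger bridges was studied by Léonard [20], and on graphs at zero temperature by Samson [28]. Our argument gives each move its own time parameter. The resulting inequality extends the submodularity of entropy for sums of independent variables (see Madiman [21]).

## 2 PRELIMINARIES

In the *real case*, let $\Gamma=\ker A$ with Lebesgue measure. In the *integer case*, $A$ has integer entries and $\Gamma=\ker A\cap\mathbb Z^n$ carries counting measure. We write $dx$ for either measure and assume $\Gamma\ne\{0\}$. A constraint $Ax=c$ reduces to this form by translation. We assume $0<Z:=\int_\Gamma e^{-F}dx<\infty$.

A *block* $W$ is a linear subspace of $\Gamma$ in the real case and a subgroup in the integer case. We fix finitely many blocks, with probabilities $p_W>0$.

**Assumption 1.** The function $f$ is differentiable, and there are constants $0\le\mu\le L$ such that

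$$f(x+d)\ge f(x)+\langle\nabla f(x),d\rangle+\tfrac\mu2\|d\|^2,$$
$$f(x+z)\le f(x)+\langle\nabla f(x),z\rangle+\tfrac L2\|z\|^2$$

for all $x,d\in\Gamma$ and all $z$ that lie in a block.

**Assumption 2.** We have $h(x)=\sum_{i=1}^nh_i(x_i)$, where each $h_i:\mathbb R\to\mathbb R\cup\{\infty\}$ is convex and lower semicontinuous.

Write $u\sqsubseteq d$, and call $u$ *conformal* to $d$, if $u_id_i\ge0$ and $|u_i|\le|d_i|$ for all $i$. The set $\mathcal G$ of *elementary moves* is defined as follows.

- In the real case it consists of the *circuits*, the nonzero vectors of $\Gamma$ with minimal support. We keep one on each line, normalized by $\|g\|_1=1$. A circuit has at most $m+1$ nonzero entries.
- In the integer case it is the *Graver basis*, the set of $\sqsubseteq$-minimal nonzero vectors of $\Gamma$. We keep one from each pair $\pm g$.

**Lemma 2** (Rockafellar [27], Graver [16]). *The set $\mathcal G$ is finite. Every $d\in\Gamma$ can be written as $d=\sum_{g\in\mathcal G}c_gg$ with $c_gg\sqsubseteq d$ for all $g$. In the integer case the $c_g$ are integers.*

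Let $H$ denote entropy with respect to $dx$, taken to be $-\infty$ for laws without a density. We measure error by $\mathcal D(\rho):=\mathrm{KL}(\rho\,\|\,\pi)$. For laws with bounded support,

$$\mathcal D(\rho)=\mathbb E_\rho F-H(\rho)+\log Z. \tag{3}$$

## 3 ALGORITHM

**Algorithm 1: Gibbs sampling with linear constraints**

1. Draw a feasible $x^0\sim\rho^0$, where $\mathcal D(\rho^0)<\infty$.
2. For $k\ge0$:
   - select a block $W$ with probability $p_W$;
   - draw $x^{k+1}$ from $\pi$ conditioned on $x^k+W$.

Every iterate is feasible. There are three natural choices of blocks.

- *Pair updates.* The variables form $b$ groups, placed on the nodes of a graph as in [26]. The block of an edge consists of the vectors of $\Gamma$ supported on its two endpoints.
- *Subset updates.* The block consists of the vectors of $\Gamma$ supported on $q$ uniformly chosen coordinates.
- *Line updates.* The block is $\mathbb Rg$ or $\mathbb Zg$, for a uniformly chosen $g\in\mathcal G$. Each step draws from a one-dimensional log-concave law.

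Let $P_W$ be the kernel of the update on $W$, let $P=\sum_Wp_WP_W$, and let $\rho^k=\rho^0P^k$. The following standard fact says that Algorithm 1 is exact block minimization of $\mathcal D$.

**Lemma 3.** *If $\mathcal D(\rho)<\infty$, $X\sim\rho$ and $X'-X\in W$ almost surely, then $\mathcal D(\rho P_W)\le\mathcal D(\mathrm{law}\,X')$.*

Indeed, the two laws agree modulo $W$, and $\rho P_W$ has the same conditional laws on cosets as $\pi$. The claim follows from the chain rule for relative entropy.

Put $\overline{\mathcal D}(\rho):=\sum_Wp_W\mathcal D(\rho P_W)$. The bound $\rho P\ge p_W\,\rho P_W$ and convexity of $\mathcal D$ give

$$\overline{\mathcal D}(\rho)-\sum_Wp_W\log\frac1{p_W}\ \le\ \mathcal D(\rho P)\ \le\ \overline{\mathcal D}(\rho). \tag{4}$$

We prove all one-step bounds for the larger quantity $\overline{\mathcal D}$.

## 4 CONVERGENCE ANALYSIS

This section states the results and explains the arguments. Complete proofs are in the appendix.

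### 4.1 Convergence results for the smooth case

Let $\Pi_W$ be the orthogonal projector onto $W$. Let $\lambda$ be the least eigenvalue on $\Gamma$ of

$$\mathcal L=\sum_Wp_W\Pi_W.$$

For pair updates under a sum constraint, $\mathcal L$ is the graph Laplacian of [26], up to scaling.

**Theorem 4.** *In the real case, let $h\equiv0$ and $\mu>0$. Then*

$$\mathcal D(\rho^k)\le(1-\lambda\mu/L)^k\,\mathcal D(\rho^0).$$

*Proof sketch.* Transport $\rho$ to $\pi$ optimally in the metric $\mathcal L^{-1}$. The displacement has the form $\mathcal L\nabla\phi$, so it is the average of the block moves $\Pi_W\nabla\phi$. Assumption 1 controls the energy of a short step along these moves. A determinant inequality controls its entropy, as in Barthe's proof of the Brascamp–Lieb inequality [3]. ∎

This matches the rate known for randomized descent with the same blocks (see [24]).

### 4.2 Nonsmooth and integer cases

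Define

$$\theta:=\min_{g\in\mathcal G}\ \Pr(g\in W).$$

**Theorem 5 (main result).** *Let Assumptions 1 and 2 hold.*

*(a) If $f\equiv0$, then in both the real and the integer case*

$$\mathcal D(\rho^k)\le(1-\theta)^k\,\mathcal D(\rho^0).$$

*For every $A$ and every distribution of blocks, the supremum of $\mathcal D(\rho P)/\mathcal D(\rho)$ over $h$ and $\rho$ equals $1-\theta$.*

*(b) In the real case with $\mu>0$,*

$$\mathcal D(\rho^k)\le(1-\theta\mu/L)^k\,\mathcal D(\rho^0).$$

*(c) In the real case, if $\Gamma\cap\operatorname{dom}h$ has diameter at most $D$, then*

$$\mathcal D(\rho^k)\le\frac{2\max\{LD^2,\ \mathcal D(\rho^0)\}}{\theta k+2}.$$

When $A=0$ the circuits are the coordinate vectors, and the inequality $\overline{\mathcal D}\le(1-\theta)\mathcal D$ for coordinate blocks is Shearer's inequality. Part (a) shows that Shearer's inequality survives arbitrary linear conditioning of a log-concave product measure, with circuits in the role of coordinates.

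For the three choices of blocks, $\theta$ is as follows.

- Under a sum constraint, each circuit involves two groups, so pair updates have $\theta=\min_{i\ne j}p_{ij}$. On the uniform clique $\theta=2/(b(b-1))$, and (c) is the counterpart of the $O(b^2/k)$ bound of [26]. If an edge is missing, then $\theta=0$ and there is no contraction uniform in $h$.
- Subset updates with $q\ge m+1$ have $\theta\ge\binom q{m+1}/\binom n{m+1}$. For generic $A$, every $(m+1)$-set supports a circuit, and counting shows that no other distribution on $q$-sets does better. The exponential dependence on $m$ is therefore unavoidable for such updates.
- Line updates have $\theta=1/|\mathcal G|$.

The proof rests on two lemmas. For $J\subseteq[N]$, write $a_J=\sum_{l\in J}a_l$ and $X_J=X+a_J$.

**Lemma 6 (submodularity).** *Let $k_1,\dots,k_N$ be finite measures on $\Gamma$ with bounded supports. Let $\alpha,\beta\ge0$ be bounded Borel functions with bounded supports. Suppose $(X,a_1,\dots,a_N)$ has law*

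$$\alpha(x)\,\beta(x+a_{[N]})\,dx\prod_{l=1}^Nk_l(da_l). \tag{5}$$

*Then $J\mapsto H(X_J)$ is finite and submodular.*

**Lemma 7 (conformal coupling).** *Let $\rho,\sigma$ have bounded densities and bounded supports, and let $\delta>0$. There are $g_1,\dots,g_N\in\mathcal G$, possibly repeated, and random vectors $X,a_1,\dots,a_N$ with the following properties.*

1. *$X\sim\rho$ and $Y:=X_{[N]}\sim\sigma$.*
2. *Almost surely, each $a_l$ is a real (respectively integer) multiple of $g_l$, and $a_l\sqsubseteq Y-X$. In the real case, $\|a_l\|_1\le\delta$.*
3. *For every distribution $(w_J)$ on subsets of $[N]$ that includes each index with the same probability $s$,*

$$\sum_Jw_JH(X_J)\ge(1-s)H(\rho)+sH(\sigma).$$

*Proof sketch of Theorem 5.* Couple $\rho$ to $\pi$ by Lemma 7, and carry out a random selection of the moves that lie in $W$. Conformality and convexity bound the expected energy, exactly as for CD. Property 3 gives the matching bound on entropy. By Lemma 3, the Gibbs update does at least as well as this partial transport. ∎

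## 5 APPLICATIONS

By Pinsker's inequality, a contraction factor $1-r$ gives total variation error at most $\epsilon$ once

$$k\ \ge\ \frac1r\log\frac{\mathcal D(\rho^0)}{2\epsilon^2}. \tag{6}$$

In the integer case, a deterministic start has $\mathcal D(\rho^0)=\log(1/\pi(x^0))$. In the real case with diameter $D$, start uniformly on a feasible ball of radius $r_0$ on which $F\le\inf F+\Delta$. Then (3) gives $\mathcal D(\rho^0)\le\Delta+n\log(D/r_0)$. Thus the shape of the feasible set enters (6) only through $\log\log(D/r_0)$, and no rounding is needed.

**Posteriors with one linear constraint.** Consider a Gaussian with precision matrix $Q\succeq\mu I$, restricted to the simplex or to the feasible set of the SVM dual. Each pair update draws from a truncated normal law, and we may take $L=2\max_iQ_{ii}$. Theorem 5(b) gives $1/r\le n^2\max_iQ_{ii}/\mu$, wherever the mean lies and whatever the box bounds are.

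**Generalized Lasso.** Let

$$F(\beta)=f(\beta)+\lambda_1\sum_i|\beta_i|+\lambda_2\sum_i|\beta_{i+1}-\beta_i|,$$

where $f$ has condition number $\kappa$ on $\mathbb R^n$. Introduce the differences as new variables. This increases squared norms by a factor of at most $5$. The circuits are the minimal cuts of a path joined to an apex, so they correspond to shifting an interval of $\beta$ by a constant. Resampling the shift of a random interval therefore has $1/r\le5\kappa n(n+1)/2$, for all $\lambda_1,\lambda_2\ge0$. The same bound holds under monotonicity constraints.

**Contingency tables.** Consider nonnegative integer $p\times b$ tables with given margins, total $T\ge2$, and arbitrary bounds on the cells. The Graver basis consists of the alternating cycles of $K_{p,b}$, of which there are at most $p!\,b^p$. For the uniform law, $\mathcal D(\rho^0)\le pb\log(T+1)$. For fixed $p$, line updates therefore mix from any table in

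$$O\!\left(b^p\log\frac{b\log(T+1)}{\epsilon}\right)$$

steps. The contraction factor is the same for all log-concave cell weights, including the hypergeometric law.

For $p=2$ without cell bounds, this is the chain of Dyer and Greenhill [14], whose bound is $O(b^2\log(T/\epsilon))$. Polynomial algorithms for fixed $p$ were known through a different chain [9] and, with cell bounds, through dynamic programming [10].

**$N$-fold integer programs.** Fix integer matrices $A_1,A_2$ with $t$ columns each. Let $\Omega$ be the set of $x=(x_1,\dots,x_b)\in(\mathbb Z^t)^b$ satisfying

$$\sum_{i=1}^bA_1x_i=c_0,\qquad A_2x_i=c_i\quad(1\le i\le b),\qquad \ell\le x\le u.$$

The right-hand sides and the finite bounds are written in binary. It is known that the Graver basis of this system has size polynomial in $b$ and can be computed in polynomial time. One can also find a point of $\Omega$, or decide that there is none, in polynomial time [12, 18].

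**Corollary 8.** *For fixed $A_1,A_2$, one can sample within total variation $\epsilon$ of the uniform law on a nonempty $\Omega$ in time polynomial in the input length and $\log(1/\epsilon)$. There is an FPRAS for $|\Omega|$.*

*Proof.* A line update draws a uniform integer from an explicitly computable interval. Since $1/\theta=|\mathcal G|$ and $\log|\Omega|$ are polynomially bounded, Theorem 5(a) and (6) give the sampler.

Halving the range of one variable leaves the matrix unchanged, so the sampler applies to either half. Polynomially many halvings isolate a single point. The standard reduction from counting to sampling [19] estimates the successive ratios of cardinalities and multiplies them. ∎

In particular, for fixed $p$ and $q$, Corollary 8 covers $p\times q\times b$ tables with all line sums prescribed. We know of no earlier polynomial-time scheme for this class with binary margins. Exact counting is #P-hard already for two-rowed tables [15].

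## 6 DISCUSSION AND FUTURE WORK

For separable convex potentials under linear constraints, the same number $\theta$ determines the worst-case progress of descent and of sampling. Our results do not improve the optimization rates of [23, 26]. They show that those rates hold for the whole distribution at every temperature.

Three questions remain. First, a block rule that depends on the state might avoid the exponential dependence on $m$. Second, on a sparse graph the sampler can converge for a particular nonsmooth $h$ even though $\theta=0$, and we give no rate for that situation. Third, the degree of the polynomial in Corollary 8 depends on $A_1$ and $A_2$, and it would be useful to make it absolute.

## References

[1] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. 2nd ed., Birkhäuser, 2008.

[2] F. Ascolani, H. Lavenant, G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

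[3] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 1998.

[4] A. Beurling. An automorphism of product measures. *Ann. Math.*, 1960.

[5] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 1991.

[6] P. Caputo, C. Labbé, H. Lacoin. Spectral gap and cutoff phenomenon for the Gibbs sampler of $\nabla\varphi$ interfaces with convex potential. *Ann. Inst. H. Poincaré Probab. Statist.*, 2022.

[7] P. Caputo, F. Münch, J. Salez. Entropy and curvature: beyond the Peres–Tetali conjecture. arXiv:2401.17148.

[8] P. Caputo, J. Salez. Entropy factorization via curvature. Preprint, 2024.

[9] M. Cryan, M. Dyer, L. Goldberg, M. Jerrum, R. Martin. Rapidly mixing Markov chains for sampling contingency tables with a constant number of rows. *SIAM J. Comput.*, 2006.

[10] M. Cryan, M. Dyer, D. Randall. Approximately counting integral flows and cell-bounded contingency tables. *SIAM J. Comput.*, 2010.

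[11] M. Cryan, H. Guo, G. Mousa. Modified log-Sobolev inequalities for strongly log-concave distributions. arXiv:1903.06081.

[12] J. De Loera, R. Hemmecke, S. Onn, R. Weismantel. $N$-fold integer programming. *Discrete Optim.*, 2008.

[13] P. Diaconis, B. Sturmfels. Algebraic algorithms for sampling from conditional distributions. *Ann. Statist.*, 1998.

[14] M. Dyer, C. Greenhill. Polynomial-time counting and sampling of two-rowed contingency tables. *Theoret. Comput. Sci.*, 2000.

[15] M. Dyer, R. Kannan, J. Mount. Sampling contingency tables. *Random Structures Algorithms*, 1997.

[16] J. Graver. On the foundations of linear and integer linear programming I. *Math. Program.*, 1975.

[17] F. Hansen, G. Pedersen. Jensen's operator inequality. *Bull. London Math. Soc.*, 2003.

[18] R. Hemmecke, S. Onn, R. Weismantel. A polynomial oracle-time algorithm for convex integer minimization. *Math. Program.*, 2011.

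[19] M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.*, 1986.

[20] C. Léonard. On the convexity of the entropy along entropic interpolations. In *Measure Theory in Non-Smooth Spaces*, 2017.

[21] M. Madiman. On the entropy of sums. *IEEE Information Theory Workshop*, 2008.

[22] R. McCann. A convexity principle for interacting gases. *Adv. Math.*, 1997.

[23] I. Necoara, A. Patrascu. A random coordinate descent algorithm for optimization problems with composite objective function and linear coupled constraints. arXiv:1302.3074.

[24] I. Necoara, M. Takáč. Randomized sketch descent methods for non-separable linearly constrained optimization. arXiv:1808.02530.

[25] Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.*, 2012.

[26] S. Reddi, A. Hefny, C. Downey, A. Dubey, S. Sra. Large-scale randomized-coordinate descent methods with non-separable linear constraints. arXiv:1409.2617.

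[27] R. T. Rockafellar. The elementary vectors of a subspace of $\mathbb R^N$. In *Combinatorial Mathematics and Its Applications*, 1969.

[28] P.-M. Samson. Entropic curvature on graphs along Schrödinger bridges at zero temperature. *Probab. Theory Related Fields*, 2022.

[29] A. Smith. A Gibbs sampler on the $n$-simplex. *Ann. Appl. Probab.*, 2014.

[30] C. Stanley, T. Windisch. Heat-bath random walks with Markov bases. *Adv. Appl. Math.*, 2018.

# Appendix

## A Reduction to regular laws

Call a law *regular* if it has bounded support and bounded density, and $F$ is almost surely bounded under it.

**Lemma 9.** *Fix $s\in[0,1]$ and $c\ge0$. Suppose that for all regular $\rho,\sigma$,*

$$\overline{\mathcal D}(\rho)\le(1-s)\mathcal D(\rho)+s\mathcal D(\sigma)+c.$$

*Then $\overline{\mathcal D}(\rho)\le(1-s)\mathcal D(\rho)+c$ whenever $\mathcal D(\rho)<\infty$.*

*Proof.* For large $j$, let $\rho_j$ be $\rho$ conditioned on

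$$B_j=\{\|x\|\le j,\ |F|\le j,\ d\rho/d\pi\le j\}.$$

This law is regular and tends to $\rho$ in total variation. Since $\log(d\rho/d\pi)$ is $\rho$-integrable,

$$\mathcal D(\rho_j)=\frac1{\rho(B_j)}\int_{B_j}\log\frac{d\rho}{d\pi}\,d\rho-\log\rho(B_j)\ \longrightarrow\ \mathcal D(\rho).$$

The same construction applied to $\pi$ gives regular laws $\sigma_j$ with $\mathcal D(\sigma_j)\to0$. Finally, $\rho_jP_W\to\rho P_W$ in total variation, and relative entropy is lower semicontinuous. ∎

## B Proof of Theorem 4

If $\lambda=0$, the claim follows from Lemma 3 and (4). Otherwise, work in the Euclidean space $\Gamma$. Fix regular laws $\rho,\sigma$ and a number $0<s<\lambda\mu/L$.

By Brenier's theorem [5], there is a finite convex function $\Phi$ such that $T=\mathcal L\nabla\Phi$ maps $\rho$ to $\sigma$. Put

$$\phi(x)=\Phi(x)-\tfrac12\langle x,\mathcal L^{-1}x\rangle,\qquad d=T(x)-x=\mathcal L\nabla\phi(x).$$

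Let $S$ be the Alexandrov Hessian of $\phi$, and let $B=\mathcal L^{1/2}S\mathcal L^{1/2}$. McCann's Jacobian equation [22] gives $I+B\succ0$ $\rho$-almost everywhere, and

$$H(\sigma)-H(\rho)=\mathbb E_\rho\log\det(I+B). \tag{7}$$

Define $T_W(x)=x+s\Pi_W\nabla\phi(x)$, and let $X\sim\rho$. Each $T_W(X)$ is bounded.

*Energy.* We have $\sum_Wp_W\|\Pi_W\nabla\phi\|^2=\langle d,\mathcal L^{-1}d\rangle\le\|d\|^2/\lambda$. Hence Assumption 1 gives

$$\sum_Wp_Wf(T_Wx)\le f(x)+s\langle\nabla f(x),d\rangle+\frac{Ls^2}{2\lambda}\|d\|^2\le(1-s)f(x)+sf(Tx). \tag{8}$$

*Entropy.* Since $s<\lambda$, the function $\frac12\|x\|^2+s\phi(x)$ is strongly convex. The map $T_W$ preserves each coset of $W$ and is strongly monotone on it, so it is injective where defined. Its Jacobian determinant is $\det M_W>0$, where $M_W$ is the compression of $I+sS$ to $W$. The change of variables formula for injective, almost everywhere approximately differentiable maps [1, Lemma 5.5.3] gives

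$$H(T_WX)=H(\rho)+\mathbb E_\rho\log\det M_W.$$

Apply scalar Jensen's inequality to each vector of an orthonormal eigenbasis of $M_W$. This yields $\log\det M_W\ge\operatorname{tr}[\Pi_W\log(I+sS)]$.

The matrix $C=\sqrt s\,\mathcal L^{-1/2}$ is a contraction, and $sS=CBC$. The function $\log(1+t)$ is operator concave on $(-1,\infty)$ and vanishes at $0$. Jensen's operator inequality [17] therefore gives $\log(I+CBC)\succeq C\log(I+B)\,C$. It follows that

$$\sum_Wp_W\log\det M_W\ge\operatorname{tr}[\mathcal L\log(I+CBC)]\ge s\log\det(I+B).$$

Together with (7), this shows that $\sum_Wp_WH(T_WX)\ge(1-s)H(\rho)+sH(\sigma)$.

Combining this with (8), (3) and Lemma 3 gives $\overline{\mathcal D}(\rho)\le(1-s)\mathcal D(\rho)+s\mathcal D(\sigma)$. Apply Lemma 9, let $s\uparrow\lambda\mu/L$, and iterate using (4). ∎

## C Proof of Lemma 6

For $J\subseteq[N]$, define

$$u_J(z)=\int\alpha(z-a_J)\prod_{l\in J}k_l(da_l),\qquad v_J(z)=\int\beta(z+a_{J^c})\prod_{l\notin J}k_l(da_l).$$

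These functions are bounded and have bounded supports. By translation invariance of $dx$, the density of $X_J$ is $u_Jv_J$. Thus $u_J(X_J)$ and $v_J(X_J)$ are almost surely positive, and

$$-H(X_J)=U(J)+V(J),$$

where $U(J)=\mathbb E\log u_J(X_J)$ and $V(J)=\mathbb E\log v_J(X_J)$. Both terms are finite, because $t|\log t|$ is bounded on bounded intervals. It suffices to prove that $U$ and $V$ are supermodular.

Fix distinct $i,j\notin J$, and put $K=J\cup\{i,j\}$. The triple $(X_K,a_i,a_j)$ has law

$$u_J(z-a_i-a_j)\,v_K(z)\,dz\,k_i(da_i)\,k_j(da_j).$$

Consider the ratio

$$R=\frac{u_{J\cup\{i\}}(X_K-a_j)\;u_{J\cup\{j\}}(X_K-a_i)}{u_J(X_K-a_i-a_j)\;u_K(X_K)}.$$

In $\mathbb ER$, the factor $u_J$ cancels wherever it is positive. Dropping this restriction can only increase the integral, so

$$\mathbb ER\le\int_{\{u_K>0\}}\frac{v_K(z)}{u_K(z)}\left[\int u_{J\cup\{i\}}(z-a_j)\,k_j(da_j)\right]\left[\int u_{J\cup\{j\}}(z-a_i)\,k_i(da_i)\right]dz.$$

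Each bracket equals $u_K(z)$. Hence $\mathbb ER\le\int u_Kv_K=1$. By Jensen's inequality, $\mathbb E\log R\le0$, that is,

$$U(J\cup\{i\})+U(J\cup\{j\})\le U(J)+U(K).$$

So $U$ is supermodular.

Now apply the same argument to $(X_{[N]},-a_1,\dots,-a_N)$. Its law has the form (5), with $\alpha$ and $\beta$ exchanged and each $k_l$ reflected. We find that $J\mapsto V(J^c)$ is supermodular, and therefore so is $V$. ∎

## D Proof of Lemma 7

**Step 1: the moves.** Let $K\subset\Gamma$ be a compact set containing both supports. Let $R$ be an integer larger than its $\ell_1$-diameter.

In the integer case, list each elementary move once and put

$$Q_l=\{jg_l:\ j\in\mathbb Z,\ |j|\le R\}.$$

In the real case, list each elementary move $\lceil R/\delta\rceil$ times and put $Q_l=[-\delta,\delta]\,g_l$.

On $Q=\prod_lQ_l$, define the continuous function

$$\Psi(a)=\sum_l\|a_l\|_1-\|a_{[N]}\|_1\ \ge0.$$

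It vanishes exactly when no coordinate has any cancellation, that is, when $a_l\sqsubseteq a_{[N]}$ for all $l$. Let $Q(d)=\{a\in Q:\ a_{[N]}=d\}$. By Lemma 2, $Q(d)$ contains a zero of $\Psi$ for every $d\in\Gamma$ with $\|d\|_1\le R$. In the real case we obtain it by dividing $c_gg$ equally among the copies of $g$.

**Step 2: a coupling of the form (5).** For $\epsilon>0$, let

$$k_l(da)=e^{-\|a\|_1/\epsilon}\,da\quad\text{on }Q_l,$$

where $da$ is counting measure or length.

The convolution of the $k_l$ has a density $k$ on $\Gamma$ that is positive and continuous on $K-K$. In the integer case this follows from Step 1. In the real case, $K-K$ lies in the interior of $\sum_lQ_l$. The density $k$ is positive on this interior and is log-concave by Prékopa's theorem, so it is continuous there.

We use the classical existence theorem for the Schrödinger system [4]. For probability measures $\rho,\sigma$ on a compact set and a positive continuous kernel, there are positive continuous functions $\alpha_0,\beta_0$ such that

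$$\alpha_0(x)\,k(y-x)\,\beta_0(y)\,\rho(dx)\,\sigma(dy)$$

has marginals $\rho$ and $\sigma$. In the finite case this is matrix scaling.

Take $\alpha=\alpha_0\,d\rho/dx$ and $\beta=\beta_0\,d\sigma/dx$, extended by zero outside $K$. Then (5) is a probability law satisfying property 1. By Lemma 6, for every $J$,

$$H(X_J)-H(X)\ \ge\ \sum_{l\in J}\big[H(X_{[l]})-H(X_{[l-1]})\big].$$

Averaging with weights $w_J$ and telescoping gives property 3.

**Step 3: the coupling is nearly conformal.** Given $X$ and $Y$, put $d=Y-X$. The conditional law of $a$ has density proportional to $e^{-\Psi/\epsilon}$ on $Q(d)$. Let $z_d(\epsilon)$ be its normalizing constant. Then

$$\mathbb E\big[e^{\Psi/(2\epsilon)}\mid X,Y\big]=z_d(2\epsilon)/z_d(\epsilon).$$

We bound this ratio by a constant $C$ independent of $d$ and $\epsilon$.

In the integer case, $z_d(\epsilon)\ge1$ by Step 1, and $z_d(2\epsilon)\le|Q|$.

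In the real case, $Q(d)$ is convex of dimension at most $N$, and $\Psi$ is convex on it. Let $a^*\in Q(d)$ be a zero of $\Psi$. The map $a\mapsto(a+a^*)/2$ sends $Q(d)$ into itself and at least halves $\Psi$. Hence $z_d(\epsilon)\ge2^{-N}z_d(2\epsilon)$.

In both cases Jensen's inequality gives $\mathbb E\Psi\le2\epsilon\log C$.

**Step 4: the limit.** The set $K\times Q$ is compact and does not depend on $\epsilon$. Take a weak limit of the joint laws along a sequence $\epsilon\downarrow0$. Property 1 is preserved. Continuity of $\Psi$ gives $\mathbb E\Psi=0$ in the limit, which proves property 2.

On laws supported in a fixed ball, $H$ equals a constant minus the relative entropy to the uniform law on that ball. It is therefore bounded above and weakly upper semicontinuous. The right side of property 3 does not depend on $\epsilon$, so that property also passes to the limit. ∎

## E Proof of Theorem 5

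### E.1 Upper bounds

Fix regular laws $\rho,\sigma$ and a number $t\in[0,1]$. Take the coupling of Lemma 7 and write $d=Y-X$. We have $\|d\|_1\le R$, where $R$ does not depend on $\delta$.

Independently of the coupling, draw $W$ and two index sets $J\subseteq I$ as follows.

1. Draw $W$ with probability $p_W$.
2. Put each $l$ with $g_l\in W$ into $I$ with probability $\theta/\Pr(g_l\in W)$.
3. Put each $l\in I$ into $J$ independently with probability $t$.

Every index lies in $I$ with probability $\theta$, and in $J$ with probability $s:=\theta t$. Also $a_J\in W$. Let $\mathbb E'$ denote expectation over these choices only. By Lemma 3 and (3),

$$\overline{\mathcal D}(\rho)\le\mathbb E'\big[\mathbb EF(X_J)-H(X_J)\big]+\log Z. \tag{9}$$

Here each entropy is computed with $J$ held fixed.

*The separable term.* Fix $X$ and $a$. By conformality, $(a_J)_i=\gamma_id_i$ for some $\gamma_i\in[0,1]$. Since $\mathbb E'a_J=sd$, we have $\mathbb E'\gamma_i=s$ whenever $d_i\ne0$. Convexity of each $h_i$ gives

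$$\mathbb E'h(X_J)\le(1-s)h(X)+sh(Y). \tag{10}$$

If $f\equiv0$, take $t=1$. Then (9), (10) and property 3 give

$$\overline{\mathcal D}(\rho)\le(1-\theta)\mathcal D(\rho)+\theta\mathcal D(\sigma).$$

Lemma 9 and (4) prove the bound in (a), in both the real and the integer case.

*The smooth term.* Now consider the real case. Since $a_I\sqsubseteq d$, we have $\|a_I\|^2\le\langle a_I,d\rangle$. The independent choices in the last step give

$$\mathbb E'\|a_J\|^2\le t^2\,\mathbb E'\|a_I\|^2+\sum_l\|a_l\|^2\le\theta t^2\|d\|^2+\delta R.$$

By Assumption 1,

$$\begin{aligned}\mathbb E'f(X_J)&\le f(X)+s\langle\nabla f(X),d\rangle+\tfrac L2\big(st\|d\|^2+\delta R\big)\\&\le(1-s)f(X)+sf(Y)+\tfrac s2(Lt-\mu)\|d\|^2+\tfrac L2\delta R.\end{aligned}$$

Combining this with (9), (10) and property 3, we obtain

$$\overline{\mathcal D}(\rho)\le(1-\theta t)\mathcal D(\rho)+\theta t\,\mathcal D(\sigma)+\tfrac{\theta t}2(Lt-\mu)\,\mathbb E\|d\|^2+\tfrac L2\delta R. \tag{11}$$

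For (b), take $t=\mu/L$, let $\delta\downarrow0$, and apply Lemma 9 and (4).

For (c), bound $(Lt-\mu)\mathbb E\|d\|^2$ by $LtD^2$ in (11), and take the same limits. Write $\Delta_k=\mathcal D(\rho^k)$ and $M=\max\{LD^2,\Delta_0\}$. Then

$$\Delta_{k+1}\le(1-\theta t)\Delta_k+\tfrac12\theta t^2M\qquad\text{for all }t\in[0,1].$$

Taking $t=0$ shows that $\Delta_k$ is nonincreasing, so we may assume it stays positive. The choice $t=\Delta_k/M$ gives $\Delta_{k+1}\le\Delta_k-\theta\Delta_k^2/(2M)$. Hence

$$\frac1{\Delta_{k+1}}\ge\frac1{\Delta_k}+\frac\theta{2M}.$$

Summing over $k$ and using $\Delta_0\le M$ proves (c).

### E.2 Optimality of the constant

Choose $g\in\mathcal G$ with $\Pr(g\in W)=\theta$. By the left inequality in (4), it suffices to find examples with $\mathcal D(\rho)\to\infty$ and $\overline{\mathcal D}(\rho)/\mathcal D(\rho)\to1-\theta$.

*Integer case.* Let $h(x)=-\tau\langle g,x\rangle$ on the box $\{x\sqsubseteq g\}$, and $h=\infty$ elsewhere. By minimality of $g$, the support of $\pi$ is $\{0,g\}$. Let $\rho$ be the point mass at $0$. Then $\rho P_W=\pi$ if $g\in W$, and $\rho P_W=\rho$ otherwise. So $\overline{\mathcal D}(\rho)=(1-\theta)\mathcal D(\rho)$, and $\mathcal D(\rho)\to\infty$ as $\tau\to\infty$.

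*Real case.* For $C\ge1$, let

$$h(x)=\tfrac12\sum_{i\in\operatorname{supp}g}x_i^2+\tfrac C2\sum_{i\notin\operatorname{supp}g}x_i^2,$$

and let $\rho$ be the Gaussian $\pi$ translated by $\tau g$. The formula for the relative entropy of translated Gaussians, on $\Gamma$ and on $\Gamma/W$, gives

$$\mathcal D(\rho)=\tfrac{\tau^2}2\|g\|^2,\qquad\mathcal D(\rho P_W)=\tau^2\min_{z\in W}h(g+z).$$

The minimum is zero if $g\in W$. Suppose $g\notin W$, and let $C\to\infty$. The minimum is at most $\frac12\|g\|^2$, so the minimizers stay bounded. Each of their limit points lies in $W$ and is supported in $\operatorname{supp}g$. Such a vector is a multiple of the circuit $g$, and therefore is zero. Thus the minimum tends to $\frac12\|g\|^2$.

Hence $\overline{\mathcal D}(\rho)/\mathcal D(\rho)\to1-\theta$, and this ratio does not depend on $\tau$. Letting $\tau\to\infty$ completes the proof. ∎

The same constant is exact for CD with exact block minimization of a separable $h$ that attains its minimum. Inequality (10), applied to a conformal decomposition of $x^*-x$, bounds the expected gap after one step by $1-\theta$ times the current gap. The two examples above show that this factor cannot be lowered.
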